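# History-Aware Regularization with a Budget of $\log\log^*\kappa$, and a Matching First-Order Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study how quickly an adaptive $p$th-order regularization method can discard its past Lipschitz estimates. Let $\kappa$ bound the ratio of the Lipschitz constant to its initial guess. The cyclic and sliding-window methods of He et al. (2025) keep $B$ estimates, and their guarantees require $B=\Omega(\log\kappa)$. We show that both methods converge for every budget. For $B\le c\log\kappa$, where $c>0$ is a small constant, their worst-case slowdowns on convex problems are $\Theta(\log\kappa)$ and $\Theta(B^{-1}\log\kappa)$, respectively, for every $p\ge1$.

We then give a rule with constant asymptotic slowdown and budget $O(\log\log^*\kappa)$, where $\log^*$ is the iterated logarithm. It applies to smooth unconstrained convex and nonconvex problems. For $p=1$ it uses the same estimates as the existing methods, and for $p\ge2$ it also uses a gradient-based estimate. Finally, for $p=1$ and nonconvex objectives, we prove that every deterministic rule that chooses its parameter from the iteration counter and the last $B$ estimates needs $B\ge\log_2\log^*\kappa-O(1)$ for constant slowdown. In that setting our budget is optimal up to a factor of four and an additive constant.

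## 1 Introduction

### 1.1 Motivation

A regularized tensor method needs a parameter comparable to the Lipschitz constant $L$ of the $p$th derivative (Birgin et al., 2017; Nesterov, 2021). The history-aware method HAR of He et al. (2025) uses a multiple of the largest local estimate of $L$ seen so far. Under this rule, one large estimate slows down every later step. He et al. therefore introduce two variants that retain at most $B$ estimates: HAR-C clears its history periodically, and HAR-S uses a sliding window.

Their analysis requires $B$ to be at least of order $\log\kappa$, where $L\le\kappa H_0$ and $H_0$ is the initial guess. Their experiments nevertheless use small budgets, and find that these suit HAR-S in particular. This raises two questions. What do the two methods lose below the logarithmic budget? And how small can the budget be if the maximum is replaced by the best possible function of the retained estimates?

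### 1.2 Main contributions

We measure a rule by its *price*: the asymptotic worst-case ratio of its iteration count to the standard bound for known $L$ (Definition 2.2).

First, we remove the budget condition for HAR-C and HAR-S (Theorem 3.1) and give matching convex examples in $\mathbb R^3$ for every $p$ (Theorem 3.2). For $B\le c\log\kappa$, the price of HAR-S decreases like $1/B$, whereas the price of HAR-C stays of order $\log\kappa$.

Second, we show that a different rule needs far less history. Our method HAR-B refreshes its information with deliberately under-regularized steps, selected by bisection on a tower of exponentials. It has constant price with budget $O(\log\log^*\kappa)$ (Theorem 4.1).

Third, we prove a matching lower bound for $p=1$ and nonconvex objectives (Theorem 5.1). It covers arbitrary deterministic, time-dependent rules that read their estimates with infinite precision.

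| Rule | Setting | Least budget for constant price |
|---|---|---|
| HAR-C, HAR-S | convex, all $p$ | $\Theta(\log\kappa)$ |
| HAR-B (with a gradient-based estimate if $p\ge2$) | convex or nonconvex, all $p$ | $O(\log\log^*\kappa)$ |
| Best deterministic rule | nonconvex, $p=1$ | $\Theta(\log\log^*\kappa)$ |

### 1.3 Related works

**Methods based on past Lipschitz estimates.** Local estimates replace the line search in Malitsky and Mishchenko (2020). The running maximum is used by Lan et al. (2024) and Yagishita and Ito (2025). Our count of unsuccessful iterations in Section 3 refines the argument of Yagishita and Ito, as adapted by He et al. (2025). Giang-Tran et al. (2026) combine such estimates with a damping sequence. Using gradient information in the success test to obtain the right dependence on $L$ is also a known idea; see Hamad and Hinder (2024).

**Lower bounds for adaptive methods.** Our measure is an asymptotic version of the price of adaptivity of Carmon and Hinder (2024). The closest lower bounds are those of Jiang et al. (2026) for trust-region radii chosen from the entire history of reduction ratios. In their examples the feedback is uninformative. In our first-order setting the full history gives constant price, so the loss comes from the length of the window. We know of no earlier lower bound on this length for arbitrary rules.

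Prescribing a slow run and then interpolating it follows Cartis et al. (2010) and Drori and Shamir (2020). Iterated exponential scales are classical in unbounded search (Bentley and Yao, 1976).

## 2 Preliminaries

We minimize $f:\mathbb R^n\to\mathbb R$ whose $p$th derivative is $L$-Lipschitz, where $H_0\le L\le\kappa H_0$ and $\kappa\ge4$. Let $\mathrm T_p(\cdot;x)$ be its Taylor polynomial at $x$. Given $\sigma_k>0$, iteration $k$ computes

$$
d^k\in\arg\min_d\Big\{\mathrm T_p(x^{k-1}+d;x^{k-1})+\frac{\sigma_k}{(p+1)!}\|d\|^{p+1}\Big\},\qquad z^k=x^{k-1}+d^k .
$$

If $f(z^k)\le f(x^{k-1})$, the step is *accepted* and $x^k=z^k$. Otherwise it is *null* and $x^k=x^{k-1}$. The local estimates are

$$
H_k=(p+1)!\,\frac{f(z^k)-\mathrm T_p(z^k;x^{k-1})}{\|d^k\|^{p+1}},\qquad
H_k^g=p!\,\frac{\|\nabla f(z^k)-\nabla \mathrm T_p(z^k;x^{k-1})\|}{\|d^k\|^{p}} .
$$

Both are at most $L$. He et al. use the first in HAR, HAR-C and HAR-S, and the second in their accelerated method. Optimality of $d^k$ gives

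$$
f(z^k)\le f(x^{k-1})-\frac{\sigma_k-H_k}{(p+1)!}\|d^k\|^{p+1},\qquad
\|\nabla f(z^k)\|\le\frac{\sigma_k+H_k^g}{p!}\|d^k\|^p. \tag{1}
$$

**Definition 2.1.** A *rule with budget $B$* is a sequence of maps $\Phi_k:\mathbb R^B\to(0,\infty)$, used as
$$\sigma_k=\Phi_k(H_{k-B},\dots,H_{k-1}).$$
Entries with nonpositive index are replaced by zero. The maps may depend on $H_0$, $\kappa$ and the accuracy $\epsilon$, but on no other information about the instance.

HAR-C and HAR-S are such rules. Both set $\sigma_k=\alpha M_k$ with $\alpha>1$ and $M_1=H_0$.

- HAR-S uses $M_k=\max\{H_0,H_{k-B},\dots,H_{k-1}\}$.
- HAR-C uses $M_k=\max\{H_0,H_{k-1}\}$ if $B$ divides $k$, and $M_k=\max\{M_{k-1},H_{k-1}\}$ otherwise.

The budget measures how long an estimate influences the parameter, not how much storage is used. For example, the recursion $M_{k+1}=\max\{H_0,M_k/2,H_k\}$ stores one number, and unrolls to a rule with budget $\lceil\log_2\kappa\rceil$.

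In the *nonconvex* setting, $f(x^0)-\inf f\le\Delta$ and the target is $\|\nabla f(x)\|\le\epsilon$. In the *convex* setting, the initial sublevel set has diameter at most $R$ and the target is $f(x)-f^\star\le\epsilon$. Up to constants, the standard bounds for the unaccelerated method with known $L$ are, respectively,

$$
N=\Delta L^{1/p}\epsilon^{-(p+1)/p}\qquad\text{and}\qquad N=(LR^{p+1}/\epsilon)^{1/p}.
$$

**Definition 2.2.** Let $K$ be the index of the first iterate that meets the target. For fixed $H_0$ and $\kappa$, the *price* of a rule in either setting is
$$\lim_{N_0\to\infty}\ \sup\{K/N:\ \text{instances of any dimension with } N\ge N_0\}.$$

We write $\exp_j$ for the $j$-fold iterate of $t\mapsto2^t$, and $\log^*\kappa=\min\{j:\exp_j(1)\ge\kappa\}$. Constants hidden in $O$, $\Omega$, $\Theta$ and $\lesssim$ depend only on $p$ and $\alpha$.

We use the following result of Taylor et al. (2017) and Drori and Shamir (2020, Theorem 7), in the form stated by Abbaszadehpeivasti et al. (2022, Theorem 1).

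**Lemma 2.1.** Suppose that finitely many triples $(x_i,f_i,g_i)$ satisfy, for all $i,j$,
$$
\tfrac1{2L}\|g_i-g_j\|^2-\tfrac L4\big\|x_i-x_j-\tfrac1L(g_i-g_j)\big\|^2\le f_i-f_j-\langle g_j,x_i-x_j\rangle .
$$
Then some $f$ with $L$-Lipschitz gradient satisfies $f(x_i)=f_i$, $\nabla f(x_i)=g_i$, and $\min f=\min_i\{f_i-\|g_i\|^2/(2L)\}$.

The hypothesis holds for every $L\ge8C$ if $\|g_i-g_j\|\le C\|x_i-x_j\|$ and the right-hand side is at least $-C\|x_i-x_j\|^2$.

## 3 Cyclic and Sliding Windows under Small Budgets

Put $\beta=(\alpha+1)/2$ and $U=\lceil\log_\beta\kappa\rceil$. Call iteration $k$ *successful* if $H_k\le\beta M_k$.

**Theorem 3.1.** Let $p\ge1$ and $B\ge1$. An initial segment of a run with $s$ successful iterations contains at most $U(1+s/B)$ unsuccessful ones for HAR-S, and at most $U(1+s)$ for HAR-C. Their convex prices are therefore $O(1+B^{-1}\log\kappa)$ and $O(\log\kappa)$, respectively.

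*Proof.* For HAR-S, split the unsuccessful iterations into maximal chains in which neighboring indices differ by at most $B$. Neighbors $k<k'$ satisfy $H_{k'}>\beta M_{k'}\ge\beta H_k$, and the first estimate of a chain exceeds $\beta H_0$. A chain thus has at most $U$ members. Different chains are separated by at least $B$ successful iterations. For HAR-C, the inequality $M_{k+1}\ge H_k$ gives the same argument with $1$ in place of $B$.

In the convex case, the proof of Theorem 3.1 of He et al. (2025) shows that after $s$ successful iterations
$$f(x^k)-f^\star\le\frac{2\alpha LR^{p+1}}{p!}\Big(\frac{p+1}{s}\Big)^p .$$
That proof uses only monotonicity and the inequalities $H_k\le\sigma_k\le\alpha L$ at successful iterations. Hence $s=O(N)$ suffices. ∎

The nonconvex analysis of He et al. also bounds the number of successful iterations, so it extends to every budget with the same factors. We next show that the convex bounds are attained.

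**Theorem 3.2.** For every $p\ge1$ and $\alpha>1$ there is $c>0$ with the following property. If $\kappa$ is sufficiently large and $1\le B\le c\log\kappa$, then HAR-S has convex price at least $cB^{-1}\log\kappa$, and HAR-C has convex price at least $c\log\kappa$. Instances in $\mathbb R^3$ suffice.

*Proof.* Suppose that $f$ is affine near $x^{k-1}$, with gradient $g$. Then $d^k=-\tau g$, where $\sigma_k\tau^p\|g\|^{p-1}=p!$. Moreover,
$$
H_k=(p+1)q\sigma_k,\qquad\text{where } q=1+\frac{f(z^k)-f(x^{k-1})}{\tau\|g\|^2}.
$$
The step is null exactly when $q>1$. If $q\ge1/2$, then $H_k\ge M_k$, and both methods set
$$\sigma_{k+1}=\Lambda q\sigma_k,\qquad \Lambda=\alpha(p+1)>2. \tag{2}$$

*The function.* Let $b=B$ for HAR-S and $b=1$ for HAR-C. Let $r=r_0/b$, where $r_0>0$ is small in terms of $p$ and $\alpha$. Define
$$
a=2p,\quad g_1=(-1,1+a,-a),\quad \bar q=\frac{a^2}{1+a+a^2},\quad \gamma^p=\frac{(\|g_1\|/\sqrt2)^{p-1}}{\Lambda\bar q},
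$$
$$
\zeta=ar/2,\qquad Y=1+(1+a)r+b\gamma r\in[1,2],
$$
$$
h(x)=-x_1+|x_2|+a\big(|x_2-x_3|-Y-\zeta+r\big)_+ .
$$
For large $X$, put $\hat f=\max\{h,-2x_1,x_1-2X\}$ and
$$f=\hat f*\omega+S(|x_3|-\tau')_+^{p+1}.$$
Here $\omega$ is a standard radial mollifier of radius $r/2$. The constants $\tau'=\Theta(1)$ and $0<S=O(r^{-p})$ are chosen below. The function $f$ is convex, and its $p$th derivative is Lipschitz with constant $L=O(r^{-p})$.

At $(x_1,-1,-\zeta)$, the gradient of $h$ is $(-1,-1,0)$. A step of size $\tau\ge\tau_0:=1+Y$ from this point has
$$q(\tau)=1+\frac{a(\tau-\tau_0+r)-2}{2\tau}\le1+p .$$
Thus $q(\tau_0)\in[1/2,1)$, and $q(\tau)>1$ exactly when $\tau>\bar\tau:=\tau_0-r+1/p$. By (2), a null step changes $\tau$ to $F(\tau)=\tau(\Lambda q(\tau))^{-1/p}$.

Since $(\bar\tau/\tau_0)^p\le(1+\frac1{2p})^p<2$, we have $F(\bar\tau)<\tau_0$. The intermediate value theorem gives $\tau_1,\dots,\tau_m>\bar\tau$ with $F(\tau_j)=\tau_{j-1}$, and
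$$2\le(\tau_j/\tau_{j-1})^p\le\Lambda(1+p).$$
Take $m$ large with $B\mid m+4$. Multiplying $f$ and $H_0$ by the same constant does not change the iterates. We may therefore assume that $\sigma=\alpha H_0$ produces the step size $\tau_m$.

*One cycle.* Start at $(x_1,-1,-\zeta)$ with $0\le x_1\le X/2$, with $M_k=H_0$ and $B\mid k$. The run proceeds as follows.

1. There are $m$ null steps, of sizes $\tau_m,\dots,\tau_1$.
2. The step of size $\tau_0$ is accepted. It reaches $(x_2,x_3)=(Y,-\zeta)$, where the gradient is $g_1$. We define $\tau'$ as the next step size, which is $\Theta(1)$ by (2).
3. The next trial point has $x_3=a\tau'-\zeta\ge3\tau'/2$. Its value of $q$ is $O(1)$ when $S=0$, and is affine in $S$ with slope $\Theta(1)$. Choose $S$ so that $q=(\tau'/r)^p/\Lambda$. The step is null, and the next step size is $r$.
4. The step of size $r$ has $q=\bar q\in[1/2,1)$. It reaches $(x_2,x_3)=(Y-(1+a)r,\zeta)$, where the gradient is $(-1,1,0)$.
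5. There are $b$ steps of size $\gamma r$, each with estimate zero. They end at $(x_2,x_3)=(1,\zeta)$.

Except for the trial point in item 3, all these points have $|x_3|=\zeta<\tau'$ and lie at distance at least $r/\sqrt2$ from the kinks of $\hat f$. So $f=h$ near them, as the computation assumes. The other two pieces of $\hat f$ are also inactive near the trial point in item 3.

After item 5, HAR-S has only zeros in its window. HAR-C has made $m+4$ iterations and resets with a last estimate of zero. Both methods return to $M=H_0$. By the symmetry $(x_2,x_3)\mapsto(-x_2,-x_3)$, the cycle repeats. Each cycle increases $x_1$ by at most $4$.

*The start.* Let $\ell=(2\,p!/(\alpha H_0))^{1/p}\ge\tau_m$, which exceeds $\Lambda$ for large $m$. Put $x^0=(-(B-1)\ell,-1,-\zeta)$. The first $B-1$ steps use the gradient $(-2,0,0)$. They have length $\ell$ and $q\le1/(2\ell)$, so their estimates are at most $H_0$. A cycle therefore begins at $k=B$ with $x_1=0$.

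*The count.* Let $X\to\infty$ and $\epsilon=X/4$. During the first $m\lfloor X/8\rfloor$ iterations we have $f(x^k)\ge-X/2$, whereas $f^\star\le-X+O(1)$. Since $f\ge\hat f$, we may take $R=\Theta(X)$, and hence $N=O(bX)$. The price is thus $\Omega(m/b)$.

Finally, $L/H_0=O((\tau_m/r)^p)\le b^pC^m$ for a constant $C$. When $B\le c\log\kappa$, we can choose $m=\Theta(\log\kappa)$ with $B\mid m+4$ and $L\le\kappa H_0$. ∎

The bounds of He et al. give constant convex price for $B\ge2U$. So $\Theta(\log\kappa)$ is the least budget for constant price for both methods.

## 4 Algorithm Design and Convergence Analysis

The preceding example lets a useful estimate expire, and then makes the method rebuild it. A rule can defend itself by occasionally trying a much smaller parameter. If this *probe* fails, it returns a fresh lower bound on $L$. If it succeeds, the objective decreases by enough to pay for some rebuilding.

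A successful probe with parameter $M/\lambda^p$ is worth about $\lambda$ ordinary steps. That many doublings recover a factor of $2^\lambda$. The probe factors can therefore form a tower of exponentials, and bisection finds a success next to a failure on this tower.

Let $E_k=H_k$ for $p=1$, and $E_k=\max\{H_k,H_k^g\}$ for $p\ge2$. Say that iteration $k$ *passes* if $E_k\le\sigma_k/2$, and *fails* otherwise.

> **Algorithm 1: History-Aware Regularization with Bisection (HAR-B)**
>
> **Input:** $x^0$, $H_0>0$, an integer $b\ge1$, and $\rho\ge1$. Set $\lambda_j=\exp_j(\rho)$ and $M=H_0$.
>
> **Repeat** the following round of $2b$ iterations.
>
> 1. *Probes.* Set $(l,h)=(0,2^b)$. Do $b$ times: let $j=(l+h)/2$ and perform an iteration with $\sigma_k=2M/\lambda_j^p$. If it passes, set $l=j$; otherwise set $h=j$.
> 2. *Ordinary steps.* Set $M'=M$. Do $b$ times: perform an iteration with $\sigma_k=4M'$, and set $M'=\max\{M',E_k\}$.
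> 3. Replace $M$ by the maximum of $H_0$ and the $2b$ estimates of this round.

The parameter $\sigma_k$ is determined by $k$ and the estimates of the current and previous rounds. HAR-B thus has budget $4b$ with respect to $E_k$. For $p=1$ it is a rule in the exact sense of Definition 2.1.

Assign a *credit* $c_k=\lambda_j$ to a passing probe with index $j$, a credit $c_k=1$ to a passing ordinary step, and no credit to other iterations. Since $M,M'\le L$, we have $c_k\le4(L/\sigma_k)^{1/p}$.

**Lemma 4.1.** Suppose that $\kappa\le\exp_{2^b}(\rho)$. If the first $k$ iterations have total credit $W$, then
$$k\le2\big(1+p+p\rho/b\big)W+2\log_2\kappa+2b .$$

*Proof.* Consider a complete round that changes $M$ to $M^+$. Each failing ordinary step has $E_k>2M'$. If there are $F\ge1$ of them, then $M^+\ge2^FM$.

Otherwise, all $b$ ordinary steps pass. The bisection ends with $h=l+1$. If $h<2^b$, then probe $h$ failed, so $M^+\ge M/\lambda_h^p$. If $h=2^b$, the same inequality follows from $M^+\ge H_0\ge M/\kappa$. In both cases,
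$$\log_2M-\log_2M^+\le p\log_2\lambda_h=p\lambda_l .$$
If $l>0$, then $\lambda_l$ is the credit of a probe in this round. If $l=0$, then $\lambda_l=\rho$ is $\rho/b$ times the credit of the ordinary steps.

Since $H_0\le M\le\kappa H_0$, summation shows that the complete rounds contain at most $\log_2\kappa+p(1+\rho/b)W$ failing ordinary steps. They contain at most $W$ passing ones. Ordinary steps make up half of each complete round, and the incomplete round has fewer than $2b$ iterations. ∎

**Theorem 4.1.** Let $p\ge1$ and $\kappa\le\exp_{2^b}(\rho)$. In the nonconvex setting, HAR-B meets the target within
$$O\big((1+\rho/b)N+\log\kappa+b\big)$$
iterations. Its price is $O(1+\rho/b)$ in both the convex and the nonconvex setting.

*Proof.* Let $\gamma_k=\min\{\|\nabla f(x^{k-1})\|,\|\nabla f(x^k)\|\}$. A passing step is accepted and satisfies $\gamma_k\le\sigma_k\|d^k\|^p$. For $p=1$ this follows from $d^k=-\nabla f(x^{k-1})/\sigma_k$, and for $p\ge2$ it follows from (1). The first inequality of (1) now gives
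$$f(x^{k-1})-f(x^k)\gtrsim c_kL^{-1/p}\gamma_k^{(p+1)/p}. \tag{3}$$
In the nonconvex setting, the total credit before termination is therefore $O(N)$, and Lemma 4.1 applies.

In the convex setting, put $\delta_k=f(x^k)-f^\star$, so that $\gamma_k\ge\delta_k/R$. If $\delta_k\ge\delta_{k-1}/2$, then (3) gives
$$\delta_k^{-1/p}-\delta_{k-1}^{-1/p}\gtrsim c_k(LR^{p+1})^{-1/p}.$$
These iterations have total credit $O(N)$ before termination.

After the first passing step, comparison with the model value at a minimizer gives $\delta_k\le5LR^{p+1}/(p+1)!$. Hence only $O(\log(2+N))$ passing steps halve the gap. Each has credit at most $\lambda_{2^b}$, which does not depend on the instance. They contribute $o(N)$, and Lemma 4.1 gives the price. ∎

Taking $\rho=1$ and $b=\lceil\log_2\log^*\kappa\rceil$ gives constant price with budget $4\lceil\log_2\log^*\kappa\rceil$. As another example, $\rho=b=2$ gives budget $8$ and covers every $\kappa\le2^{65536}$.

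## 5 A Lower Bound for Arbitrary Rules

In this section $p=1$, $\rho\ge16$, and all hidden constants are absolute. We first describe a family of runs that smooth functions can produce. We then select, for each rule, a slow run in this family.

If $\|\nabla f(x^{k-1})\|=1$, iteration $k$ is described by $t_k=1/\sigma_k$ and $v_k=f(z^k)-f(x^{k-1})$. It is null when $v_k>0$, and its estimate is $2(v_k+t_k)/t_k^2$. We call $(t_k,v_k)_{k\le T}$ a *transcript*. Let $s_k$ be the total length of its accepted steps up to iteration $k$.

Choose $t_*\in[\rho^2,2\rho^2]$ with
$$\cos t_*+t_*\sin t_*=2,\qquad \mu:=-\tfrac12\cos t_*\in(0,\tfrac12).$$
There is such a root in each interval $((2i+\frac12)\pi,(2i+1)\pi)$ with $i\ge1$.

**Definition 5.1.** A *profile* is a smooth function $\eta$ on $(0,\infty)$ such that

- $\eta(t)=-t$ on $(0,1]$, $\ -2t\le\eta(t)<0$ on $(0,t_*)$, and $\eta(t)>0$ on $(t_*,\infty)$;
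- $\eta'(t_*)=\mu$ and $|\eta''|\le C_0\rho^{-2}$, where $C_0$ is a sufficiently large absolute constant.

A transcript is *admissible* if it splits into consecutive *phases*, each with its own profile, such that:

1. Each step either has $v_k=\eta(t_k)$ or is *waived*. A waived step has $v_k=-t_k$, and $t_k\le t_l/2$ for every earlier null step $l$ of its phase.
2. Each phase except the last ends with an accepted step of length at least $1/\rho$.

The next lemma reproduces the transcript exactly. This is necessary because a rule could store information in arbitrarily small digits of its estimates.

**Lemma 5.1.** There is an absolute constant $L_0\ge1$ such that every admissible transcript is produced by some $f$ with $L_0$-Lipschitz gradient, with
$$\|\nabla f(x^k)\|=1\quad(0\le k\le T),\qquad f(x^0)-\inf f\le2s_T+1 .$$

*Proof.* Fix a smooth $\varphi\ge0$ supported in $[0,1]$ with $\|\varphi\|_{L^2}=1$. Write $\varphi_s=\varphi(\cdot-s)$ and
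$$u(s)=2^{-1/2}(\cos s,\ \sin s,\ \varphi_s)\in\mathbb R^2\oplus L^2(\mathbb R).$$
This is a curve of unit vectors with constant speed and bounded acceleration. Only finitely many vectors will be interpolated, so the final function is defined on their finite-dimensional span.

Put $x^0=0$, $f(x^0)=0$ and $z^k=x^{k-1}+t_ku(s_{k-1})$, with the values specified by the transcript. Assign the gradient $-u(s_k)$ to $x^k$. To a null trial point $x+tu(s)$ with profile $\eta$, assign the gradient
$$
G(s,t)=-u(s+t_*)+(\eta'(t)-\mu)u(s)+\Big(\frac{1+\mu}{t_*}-\frac{1+\eta'(t)}t\Big)\frac{\dot u(s)}{\|\dot u(s)\|^2}.
$$
The choice of $t_*$ gives $\langle u(s+t_*),u(s)\rangle=-\mu$ and $\langle u(s+t_*),\dot u(s)\rangle=(1+\mu)/t_*$. Consequently,
$$
\langle G,u(s)\rangle=\eta'(t),\qquad\langle G,u(s)+t\dot u(s)\rangle=-1,\qquad G(s,t_*)=-u(s+t_*). \tag{4}
$$
For $t\ge t_*$, the profile bounds give
$$
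\eta(t)\lesssim t^2/\rho^2,\qquad \|G\|+\|\partial_sG\|\lesssim1+|\eta'(t)|\lesssim t/\rho^2,\qquad\|\partial_tG\|\lesssim1. \tag{5}
$$

Say that two triples (point, value, gradient) *match at scale $d$* if their points and gradients differ by $O(d)$ and their first-order Taylor remainder is $O(d^2)$. This relation is symmetric and can be chained a bounded number of times. We show that any two assigned triples match at the scale of their distance $d$.

*Step 1: two iterates.* Let $\ell$ be the accepted length between them. The $L^2$ component of their difference is nonnegative, has integral $\Theta(\ell)$, and is supported in an interval of length $\ell+1$. The Cauchy–Schwarz inequality gives
$$d\gtrsim\min\{\ell,\sqrt\ell\}. \tag{6}$$
If $\ell\ge1$, the gradients are unit vectors and the values differ by at most $2\ell\lesssim d^2$. If $\ell<1$, the points differ by $\ell u(s)+O(\ell^2)$, the values by $-\ell$, and the gradients by $O(\ell)$. In both cases the triples match.

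*Step 2: nearby points with the same profile.* Let $x,x'$ be iterates with accumulated lengths $s$ and $s'=s+\ell$, where $0\le\ell<1$. Let $t,t'\ge t_*$ be within a factor of two of each other. Give $z=x+tu(s)$ the value $f(x)+\eta(t)$ and the gradient $G(s,t)$, and treat $z'=x'+t'u(s')$ likewise. Then
$$z'-z=(t'-t)u(s)+\ell\big(u(s)+t\dot u(s)\big)+O(|t'-t|\ell+t\ell^2).$$
The values differ by $-\ell+\eta(t')-\eta(t)$. By (4) and (5), the triples match at scale $|t'-t|+t\ell$.

*Step 3: separation estimates.* Let $z=x+tu(s)$ be a null trial point, so $t>t_*$. Suppose first that the other point is an iterate with accumulated length $s'\le s$. Nonnegativity and (6) give $d\gtrsim t$ and $s-s'\lesssim d^2$, so the triples match by (5).

In the remaining cases we may assume that the other point $z'=x'+t'u(s')$ is generated after $z$. Here $t'=0$ for an iterate, and $t'>t_*$ for a null trial point. Write
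$$z'-z=\sum_i w_iu(r_i)-tu(s),$$
where the terms are the accepted steps from $x$ to $x'$, followed by $t'u(s')$. Call a term *early* if $r_i<s+1$, and *late* otherwise.

Restricting the $L^2$ component to $[s+1,\infty)$ shows that $\|\sum_{\rm late}w_i\varphi_{r_i}\|\lesssim d$. As in (6), the late accepted steps have total length $O(d+d^2)$. Also, $t'\lesssim d$ if the final term is late.

Removing the late terms leaves a function of norm $O(d)$ supported in $[s,s+2]$. Integrating it against $1$ and against $y\mapsto y-s$ gives
$$
\Big|\sum_{\rm early}w_i-t\Big|+\sum_{\rm early}w_i(r_i-s)\lesssim d. \tag{7}
$$

*Step 4: the remaining pairs.* Let $\bar t=\max\{t,t'\}$, and let $c>0$ be a small absolute constant. If $d\ge c\bar t/\rho$, then $1\le\bar t\le\bar t^2/\rho^2\lesssim d^2$. Step 3 gives $s'-s\lesssim d^2$, and the triples match by (5). From now on assume $d<c\bar t/\rho$.

Suppose that $t'>0$ and the final term is early. Then (7) gives $|t'-t|+t'(s'-s)\lesssim d$. Hence $t'/t\in[1/2,2]$ and $s'-s<1/\rho$. The two steps belong to the same phase, and Step 2 applies.

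Otherwise $t'\lesssim d$, so $\bar t=t$. Let $k$ be the last early accepted step, which exists by (7). The early steps before it have total length $\ell=s_{k-1}-s<1$. Thus (7) gives
$$t_k>t/2,\qquad |t_k-t|+t\ell\lesssim d,\qquad\ell<1/\rho .$$
Step $k$ is in the phase of $z$ and cannot be waived. Since it is accepted, $t_k\le t_*<t<2t_*$. In particular, $t'\lesssim d$ forces $t'=0$.

By Step 2, $z$ matches the auxiliary triple
$$\big(x^{k-1}+t_*u(s_{k-1}),\ f(x^{k-1}),\ -u(s_{k-1}+t_*)\big)$$
at scale $d$. This triple matches that of $x^k$ at scale $d$, because $t_*-t_k\lesssim d$ and $\eta(t_k)=\mu(t_k-t_*)+O(d^2)$. Finally, $\|x^k-z'\|\lesssim d$, so Step 1 completes the chain.

*Step 5: interpolation.* Lemma 2.1 now applies for every sufficiently large absolute $L_0$. To bound the minimum, extend $\eta$ from $[t_*,\infty)$ to the left by $\mu(t-t_*)+(t-t_*)^2/2$. The extension is at least $-1$ and has an $O(1)$-Lipschitz derivative. Hence $\eta'(t)^2\lesssim1+\eta(t)$ for $t\ge t_*$.

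For large $L_0$, (5) therefore gives $\|G\|^2/(2L_0)\le1+\eta(t)$. It follows that $\min f\ge f(x^T)-1\ge-2s_T-1$. ∎

We now construct the slow transcript. Each phase first erases the rule's precise information about $L$, and then reveals it again slowly.

**Lemma 5.2.** Fix a rule with budget $B\ge1$. For every sufficiently large $T$, there are an integer $0\le\nu\le\exp_{2^{B+2}}(\rho)$ and an admissible transcript such that $s_T\le4T/\rho$ and
$$t_k=2^\nu H_0/\sigma_k .$$
Here $\sigma_k$ is the output of the rule on the estimates $H_l=2^{\nu+1}H_0(v_l+t_l)/t_l^2$.

*Proof.* Call $y=\log_2(\sigma_k/H_0)$ the rule's *request*, so that $t_k=2^{\nu-y}$. We say that the *answer* is blank if $H_k=0$, and that it is $a$ if $H_k=2^aH_0$.

*Step 1: scales.* Put $J=2^B$, $i_0=0$ and $D_0=\lceil\max\{\rho,J\}\rceil$. For $j=1,\dots,J$, define
$$m_j=2^{3D_{i_{j-1}}},\qquad i_j=i_{j-1}+m_j,\qquad Q_j=(2m_j)^{B+3}.$$
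The indices $i_{j-1}<i\le i_j$ form *block $j$*. For each of them, let $D_i=(4Q_j+1)D_{i-1}$ and draw an independent uniform digit $\xi_i\in\{1,\dots,Q_j\}$. Set
$$a_i=\sum_{l>i}4\xi_lD_{l-1},\qquad\nu=a_0+D_0,\qquad Z_i=[a_i-D_i,\ a_i+2D_i].$$
Then $D_0\le\nu-a_i\le D_i$. In particular, a request above $Z_i$ has $t_k<1/\rho$.

For $D=D_{i_{j-1}}$, we have $D\ge16$ and $B\le\log_2D$. Hence
$$D_{i_j}=D(4Q_j+1)^{m_j}\le\exp_2(4D)\le\exp_3(D).$$
Since $D_0\le\exp_J(\rho)$, we obtain $\nu\le D_{i_J}\le\exp_{4J}(\rho)$, as required.

Let $\mathcal A_j$ be the alphabet consisting of the blank, $a_1,\dots,a_{i_j}$, and $a_{i_1},\dots,a_{i_J}$. These alphabets increase with $j$, and $|\mathcal A_j|\le i_j+J+1\le2m_j$.

*Step 2: fixing the digits.* Call time $k$ *$j$-exposed* if the following holds for some $i_{j-1}<i<i_j$: some window of blanks and symbols $a_l\in\mathcal A_j$ with $l>i$ makes $\Phi_k$ issue a request in $Z_i$. This property depends on the digits and not on the actual run.

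The symbols in such a window do not depend on $\xi_{i+1}$. The $Q_j$ values of $\xi_{i+1}$ give disjoint intervals $Z_i$. By a union bound,
$$\Pr(k\text{ is }j\text{-exposed})\le\frac{m_j(2m_j)^B}{Q_j}\le\frac1{Jm_j}.$$
We can therefore fix the digits so that
$$\sum_{j=1}^Jm_j\,\#\{k\le T:\ k\text{ is }j\text{-exposed}\}\le T. \tag{8}$$

*Step 3: preparing a phase.* At the beginning of a phase, the current window is known. If all new answers come from $\mathcal A_j$, the rule can issue at most $(2m_j)^{B+1}$ different requests in the next $B+m_j$ iterations.

For each $i$ in block $j$, choose an integer $\theta_i\in[a_i-D_i,a_i-3]$ such that $(\theta_i,\theta_i+1)$ contains none of these requests. This is possible because there are $D_i-2>Q_j$ candidates. Put $\theta_0=a_0-D_0$. Since $a_{i-1}-a_i\ge4D_{i-1}$, we have $\theta_i+1<\theta_{i-1}$.

For $y\le\theta_{i_1}$, let $A(y)=a_{i_l}$, where $l$ is the largest index with $y\le\theta_{i_l}$. Simulate the next $B$ iterations, answering each request either with a blank or, when it is defined, with $A(y)$. The resulting binary tree contains at most $2^B-1$ requests. So one of the $J=2^B$ disjoint intervals
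$$(\theta_{i_j},\ \theta_{i_{j-1}}],\qquad j=1,\dots,J,$$
contains no request of the tree. Choose such a $j$ and call it the *type* of the phase.

*Step 4: the profile.* Let $\mathcal I$ consist of block $j$ and the indices $i_{j+1},\dots,i_J$. As $t$ increases, the profile takes the following forms.

- It starts as $-t$.
- Across $[t_*/4,t_*/2]$, it switches to $\mu(t-t_*)$.
- For each $i\in\mathcal I$, it switches to $-t+2^{a_i-\nu}t^2/2$ as $y=\nu-\log_2t$ decreases across $(\theta_i,\theta_i+1)$.

Each switch is a convex combination with a fixed smooth cutoff in $\log_2t$.

The switches of the last kind occur at $t\ge2^{D_0+2}>t_*$. The pieces involved are positive there, since $\theta_i+1\le a_i-2$. For $t\ge t_*/4$, the $r$th derivative of every piece is $O(t^{2-r}/\rho^2)$ for $r=0,1,2$, because $2^{a_i-\nu}\le\rho^{-2}$. We thus obtain a profile in the sense of Definition 5.1.

Consider a request that avoids the switching intervals and satisfies $y\le\theta_i$ for some $i\in\mathcal I$. The profile gives it a null step, with answer $a_i$ for the largest such $i$.

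*Step 5: running the phase.* During the first $B$ iterations, waive every request above $\theta_{i_{j-1}}$, and use the profile for the others. Afterwards, always use the profile. End the phase at the first subsequent accepted step of length at least $1/\rho$.

By induction, the first $B$ iterations follow the tree of Step 3. Indeed, a request that is not waived is at most $\theta_{i_j}$ by the choice of $j$. It avoids the switching intervals by the choice of the thresholds, so its answer is $A(y)$. Since $\theta_{i_{j-1}}>\theta_{i_j}+1$, the waived steps satisfy Definition 5.1. The transcript is therefore admissible.

Put $D=D_{i_{j-1}}$. The waived steps and the closing step each have length at most $2^{2D}$, so their total length is at most
$$(B+1)2^{2D}\le m_j/\rho. \tag{9}$$
Every other accepted step is shorter than $1/\rho$.

*Step 6: the duration of a phase.* We claim that a completed phase of type $j$ with no $j$-exposed time lasts at least $m_j$ iterations. After its first $B$ iterations, the window contains only blanks and symbols $a_l$ with $l\in\mathcal I$ and $l\ge i_j$.

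Let $1\le r<m_j$ and $i=i_j-r$. Suppose inductively that all answers in the phase so far belong to $\mathcal A_j$, and that the window before its iteration $B+r$ contains only blanks and symbols $a_l$ with $l>i$. The request avoids the switching intervals by Step 3. It avoids $Z_i$ because the time is not exposed.

If the request is above $Z_i$, the answer is blank and the step is shorter than $1/\rho$. If it is below $Z_i$, the step is null and the answer is some $a_l$ with $l\in\mathcal I$ and $l\ge i$. In either case the phase continues and the induction advances. This proves the claim.

Now sum $m_j$ over all phases, where $j$ is the type of each phase. The phases covered by the claim contribute at most $T$. Those that contain an exposed time of their own type contribute at most $T$, by (8). The unfinished phase contributes at most $m_J$, which is at most $T$ for large $T$. By (9), we get $s_T\le3T/\rho+T/\rho$. ∎

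**Theorem 5.1.** There are absolute constants $c,\rho_0>0$ with the following property. Let $p=1$, $B\ge1$, $\rho\ge\rho_0$ and
$$\kappa\ge\exp_{2^{B+3}}(\rho).$$
Then every rule with budget $B$ has nonconvex price at least $c\rho$.

*Proof.* Take $\rho_0=\max\{16,L_0\}$ and fix $\epsilon>0$. Apply Lemma 5.2, and let $f$ be the function given by Lemma 5.1. Define
$$\tilde f(x)=2^\nu H_0\,\lambda^2f(x/\lambda),\qquad\lambda=\frac{2\epsilon}{2^\nu H_0}.$$
The rule follows the rescaled transcript on $\tilde f$. The gradient norm equals $2\epsilon$ at $x^0,\dots,x^T$, so $K>T$.

We may take $L=L_02^\nu H_0$, which lies in $[H_0,\kappa H_0]$ by the bound on $\nu$. We may also take $\Delta=2^\nu H_0\lambda^2(8T/\rho+1)$. Then
$$N=L\Delta/\epsilon^2=4L_0(8T/\rho+1).$$
Letting $T\to\infty$ gives a price of at least $\rho/(32L_0)$. ∎

**Corollary 5.1.** Let $p=1$, and fix a sufficiently large constant $C$. Let $B^\star(\kappa)$ be the least budget of a rule with nonconvex price at most $C$. Then, as $\kappa\to\infty$,
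$$\log_2\log^*\kappa-O(1)\ \le\ B^\star(\kappa)\ \le\ 4\lceil\log_2\log^*\kappa\rceil .$$

*Proof.* The upper bound follows from Theorem 4.1. For the lower bound, fix $\rho>\max\{\rho_0,C/c\}$. By Theorem 5.1, a price of at most $C$ requires $\kappa<\exp_{2^{B+3}}(\rho)$. This implies $\log^*\kappa\le2^{B+3}+\log^*\rho$. ∎

## 6 Conclusion

HAR-C and HAR-S converge for every budget, but they need a budget of order $\log\kappa$ to keep a constant price on convex problems. A rule that probes with small parameters needs only $O(\log\log^*\kappa)$ estimates. For first-order nonconvex optimization, no deterministic rule in the class of Definition 2.1 improves this order.

The general lower bound is proved only for $p=1$, and its dimension grows with the number of iterations. We do not know whether it extends to randomized rules, or to $p\ge2$ when gradient-based estimates are available. The factor of four in Corollary 5.1 also remains open.
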